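# Faster determinant maximization with linear matrix inequality constraints in factored form

Claude

*Autonomous unpublished manuscript*

**Abstract**

The path-following method of Vandenberghe, Boyd and Wu starts on the central path of a determinant maximization problem and reduces the duality gap from $\epsilon^{(0)}$ to $\epsilon$ in $O(\sqrt n\log(\epsilon^{(0)}/\epsilon))$ Newton iterations, where $n$ is the order of the constraint. Suppose the coefficient matrices are given as linear combinations of $R$ rank-one matrices, and let $d$ be $R$ plus the total order of the matrices. With current bounds on matrix multiplication, an iteration then costs $d^{9/4+o(1)}$ operations.

For data in this form, and from the same starting point, we give a randomized method whose expected total cost is $n^{1/4}d^{9/4+o(1)}\log(2\epsilon^{(0)}/\epsilon)$ operations in exact real arithmetic. When $d=O(n)$, as in the max-cut relaxation, the exponent of $n$ drops from $11/4$ to $5/2$. The gain depends on fast matrix multiplication, and we claim no improvement for unstructured dense data.

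## 1 Introduction

Our subject is the *maxdet-problem*

$$
\begin{array}{ll}\text{minimize}& c^Tx+\log\det G(x)^{-1}\\ \text{subject to}& G(x)>0,\quad F(x)\ge 0\end{array}\tag{1}
$$

in the variable $x\in\mathbf R^m$. Here $G$ and $F$ are affine functions with symmetric values of orders $l\ge0$ and $n\ge1$, and inequalities refer to the semidefinite order. The case $l=0$ is semidefinite programming. We write

$$
S(x)=\mathbf{diag}(G(x),F(x))=A_0+A(x),\qquad A(x)=\sum_{i=1}^m x_iA_i,\qquad A^*(Y)=(\mathbf{Tr}\,A_iY)_{i=1}^m .
$$

A pair $W>0$, $Z\ge0$ is *dual feasible* if $A^*(\mathbf{diag}(W,Z))=c$. For such a pair, the *duality gap*

$$
\mathbf{Tr}\,G(x)W-\log\det G(x)W-l+\mathbf{Tr}\,F(x)Z\tag{2}
$$

bounds the suboptimality of a feasible $x$. As in [VBW96], we assume that the problem is strictly primal and dual feasible, and that $A_1,\dots,A_m$ are linearly independent. For $t\ge1$ the function

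$$
\varphi(x)=t\left(c^Tx+\log\det G(x)^{-1}\right)+\log\det F(x)^{-1}
$$

then has a unique minimizer $x^\star(t)$, with associated gap $n/t$. The main result of [VBW96] is that $O(\sqrt n)$ Newton iterations suffice to halve this gap, whatever the values of $l$ and $m$. We will halve it for the price of about $n^{1/4}$ such iterations.

### Data and cost model

The data are assumed to be given in the *factored form*

$$
A(x)=B\,\mathbf{diag}(Cx)B^T,\qquad B\in\mathbf R^{(l+n)\times R},\quad C\in\mathbf R^{R\times m}.\tag{3}
$$

The matrices $A_0$, $B$ and $C$ may be dense. We put $d=l+n+R$, and note that $m\le R$.

We count real arithmetic operations, comparisons, square roots and standard Gaussian samples. Let $\omega(k)$ be the exponent of multiplying matrices whose three dimensions are $d,d,d^k$ in any order, and define

$$
w=\max\{\omega(1),\ \omega(1/2)+1/4\}.
$$

The bounds $\omega(1)\le9/4$ [Ope26] and $\omega(1/2)=2$ [Uzn26] give $w=9/4$; see also [ABZ26]. The older bounds of [ADW+25] give $w<2.372$.

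**Theorem 1** *Suppose that problem (1) satisfies the assumptions above and is given in the form (3), together with a central point $x^\star(t^{(0)})$, $t^{(0)}\ge1$. Let $0<\epsilon\le\epsilon^{(0)}=n/t^{(0)}$. The randomized algorithm of §6 returns strictly feasible $x,W,Z$ with duality gap at most $\epsilon$. Its output is always correct, and the expected number of operations is at most*

$$
n^{1/4}\,d^{\,w+o(1)}\log(2\epsilon^{(0)}/\epsilon).
$$

The term $o(1)$ depends only on $d$. Our method still takes about $\sqrt n$ Newton steps per halving of the gap, up to powers of $\log d$, but most of them are cheap. For $n=\Theta(d)$ and $w=9/4$, their average cost is $d^{2+o(1)}$, which is nearly that of a dense matrix-vector product.

### Earlier work

For data of the form (3), the Newton equations can be assembled from Hadamard products [HRVW96, BYZ00]. The method of [VBW96] therefore costs $\sqrt n\,d^{\,\omega(1)+o(1)}$ per halving of the gap. For $d=O(n)$ this is $n^{11/4+o(1)}$.

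Later bounds concern semidefinite programming. We omit logarithms and $o(1)$ terms in quoting them.

- Jiang, Kathuria, Lee, Padmanabhan and Song [JKL+20] obtain $\sqrt n(mn^2+m^{\omega(1)}+n^{\omega(1)})$. Huang, Jiang, Song, Tao and Zhang [HJS+22] improve this for $m$ near $n^2$.
- Song and Zhang [SZ26a] obtain $n^{9/4}+n^2m^{3/2}$ for $m\le n$.
- For $m=\Theta(n)$, Song and Zhang [SZ26b] obtain $n^{13/4}$ for dense data, and $n^{313/108}$ when $m\le n$ and the data have at most $n^2$ nonzeros.
- For the rank-one data of sum-of-squares optimization, Jiang, Natura and Weinstein [JNW22] obtain $nd^{1.87}$, using $\omega(1)\approx2.37$. With the same multiplication bounds, Theorem 1 is better when $d$ is polynomially below $n^{3/2}$.

When $m$ and $d$ are of order $n$, none of these bounds is below $n^{11/4}$. We know of no earlier bound below $n^{11/4}$ with polylogarithmic dependence on $1/\epsilon$, even for the max-cut relaxation. Theorem 1 gives $n^{5/2+o(1)}$.

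### Outline and notation

The difficulty is that a rank-one change in $S(x)$ can change every eigenvalue of the Hessian by a constant factor, so low-rank updates of the inverse Hessian do not suffice. We avoid this by following a different path, on which the Hessian varies slowly.

After some examples (§2), we define this path in §3. In §4 we reduce centering to the minimization of a simpler model function, and in §5 we minimize the model by Newton's method. Theorem 1 is proved in §6, and §7 explains how to start without a central point. The appendices contain the estimate on the variation of the Hessian and the operation count.

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $X\approx_aY$ for $e^{-a}Y\le X\le e^aY$. Throughout,

$$
D=\mathbf{diag}(tI_l,I_n),\qquad \kappa(u)=u-\log(1+u),\qquad \Lambda=\log d,\qquad\beta=\Lambda^{-4}.
$$

Implied constants are absolute. Since $d$ serves only as an upper bound on dimensions, we may assume that it exceeds a suitable absolute constant.

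## 2 Examples

**Low-rank coefficients.** If each $A_i$ is given as a combination of rank-one matrices, we can take $R$ to be the number of distinct rank-one matrices used. The max-cut relaxation has $A_i=e_ie_i^T$ and $d=2n$. In $D$-optimal experiment design with $n$ test vectors, $R=2n$ and $d\le4n$. Eliminating equality constraints does not affect $B$.

**Sparse coefficients.** Suppose the nonzeros of $A_1,\dots,A_m$ lie on the diagonal or in $k$ symmetric pairs of positions. The vectors $e_a$ and $e_a+e_b$ then give a representation with $R\le l+n+k$. This covers maximum entropy completion with $k$ free entries, and covariance selection on a graph with $k$ edges.

**Moment problems.** The Hankel matrices of order $k$ are spanned by $2k-1$ rank-one matrices formed from Vandermonde vectors. For the moment problems of [VBW96, §2.9], $d$ is therefore proportional to the order of the matrices.

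Every problem has a representation (3) with $R=O(l^2+n^2)$. For unstructured data, however, the bounds quoted in §1 are preferable.

## 3 The central path

### Definition

Let

$$
H(x)_{ij}=\mathbf{Tr}\,S(x)^{-1}A_iS(x)^{-1}A_j,\qquad v(x)=\frac1{2m}\log\det H(x).
$$

Up to scaling, $v$ is the volumetric barrier of Vaidya [Vai96]. It was extended to matrix inequalities, and combined with the logarithmic barrier, by Nesterov and Nemirovsky [NN94] and Anstreicher [Ans00]. Their aim was to reduce the number of iterations. Ours is to stabilize the Hessian, as leverage score weights do in linear programming [LS15, BLSS20].

For $t\ge1$ and $1\le\nu\le n$, define

$$
f=\varphi+\nu v,\qquad \Delta(x)=f(x)-\inf f,\qquad \gamma=\sqrt\nu,\qquad\rho=d/\gamma .
$$

Note that $1\le\gamma\le\sqrt d\le\rho$.

To *normalize at $x$* is to apply a block diagonal congruence that makes $S(x)=I$. This preserves $H$ and the form (3), and changes $\varphi$ by a constant. After normalizing, choose a Frobenius-orthonormal basis $E_1,\dots,E_m$ of the range of $A$, and put

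$$
\Sigma=\sum_iE_i^2,\qquad M=\frac\nu m\Sigma .
$$

These matrices are block diagonal and independent of the basis, and $\mathbf{Tr}\,M=\nu$.

**Lemma 1** *Normalize at $x$, let $z$ be strictly feasible, and put $P=S(z)^{-1}$. Then*

$$
\mathbf{Tr}\,M\log P\ \le\ \nu\,(v(z)-v(x))\ \le\ \tfrac12\mathbf{Tr}\,M(P^2-I).
$$

*In particular, $\nu\nabla v(x)=-A^*(M)$.*

**Proof.** Choose the $E_i$ to diagonalize the form $\mathbf{Tr}\,PEPE'$, and put $h_i=\mathbf{Tr}\,PE_iPE_i$. Then $2m(v(z)-v(x))=\sum_i\log h_i$. Jensen's inequality, written in an eigenbasis of $P$, gives $\log h_i\ge2\,\mathbf{Tr}\,E_i^2\log P$. In the other direction, $\log h_i\le h_i-1\le\mathbf{Tr}\,E_i^2(P^2-I)$. Summing over $i$ proves the inequalities. The two bounds agree to first order at $z=x$, which gives the gradient. ∎

Normalize at $x=x^\star(t)$ and write $S(z)=I+U$. Then $\varphi(z)-\varphi(x)=\mathbf{Tr}\,D\kappa(U)$, so

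$$
f(z)-f(x)\ge\mathbf{Tr}\,\kappa(U)-\nu\log\|S(z)\|.
$$

Thus $f$ has compact level sets and attains its minimum. Since $\sigma-1-2\log\sigma\ge-1$ for $\sigma>0$, we also obtain

$$
\Delta(x^\star(t))\le1\quad\text{when }\nu=1.\tag{4}
$$

### Changing the parameters

**Lemma 2** *Suppose $\Delta(x)\le\gamma$ and $0\le\theta\le\nu^{-1/4}/5$. Replace $\nu$ by $(1+\theta)\nu$, or, if $\nu=n$, replace $t$ by $(1+\theta)t$. The new function $f^+$ satisfies $f^+(x)-\inf f^+\le3\gamma$.*

**Proof.** In the first case, $f^+=f+\theta b$ with $b=\nu v$; put $M'=M$. In the second, $f^+=(1+\theta)f-\theta b$ with $b=\nu v-\log\det F$; put $M'=M+\mathbf{diag}(0,I_n)$. Here we normalize at a minimizer $\bar x$ of $f$. In both cases $0\le M'\le D+M$ and $\mathbf{Tr}\,M'\le2\nu$.

Write $S(z)=I+U$ and $e=\nu(v(z)-v(\bar x))+\mathbf{Tr}\,MU$. Lemma 1 gives $e\ge\mathbf{Tr}\,M\kappa(U)$, and $\nabla f(\bar x)=0$ gives $\Delta(z)=\mathbf{Tr}\,D\kappa(U)+e$. Hence

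$$
0\le b(z)-b(\bar x)+\mathbf{Tr}\,M'U\le\Delta(z),\qquad \mathbf{Tr}\,M'\kappa(U)\le\Delta(z).
$$

Let $\alpha=\nu^{-1/4}\le 1$. From $\kappa(u)\ge u^2/(2+2|u|)$ we get $|u|\le\alpha+4\kappa(u)/\alpha$. Therefore

$$
\theta\,|b(z)-b(\bar x)|\le\theta\,(2\nu\alpha+5\Delta(z)/\alpha)\le\tfrac25\gamma+\Delta(z).
$$

Applying this at $x$ and at $z$ yields $f^+(x)-f^+(z)\le(2+\theta)\Delta(x)+\frac45\gamma\le3\gamma$. ∎

### Balanced points

A small value of $\Delta$ does not keep a point far enough from the boundary for our purposes, so we need a second invariant. We call a strictly feasible $x$ *balanced for $t$* if there is a $Y\ge0$ with

$$
A^*(DS(x)^{-1}+Y)=tc,\qquad \mathbf{Tr}\,YS(x)\le4n.\tag{5}
$$

The point $x^\star(t)$ is balanced for $t$. By Lemma 1, so is every minimizer of $f$.

**Lemma 3** *If $x$ is balanced for $t$ and $x'$ is balanced for $t'\ge t$, then $S(x')\le12n\,S(x)$.*

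**Proof.** Divide the equations (5) for the two points by $t$ and $t'$, subtract, and take the inner product with $x'-x$. Let primes denote values at $x'$. Discarding nonnegative terms, we find

$$
\mathbf{Tr}\,(G^{-1}G'+G'^{-1}G-2I)+\frac1t\mathbf{Tr}\,F^{-1}F'\le\frac{5n}t+\frac{5n}{t'}\le\frac{10n}t .
$$

The first trace is a sum of terms $\lambda+1/\lambda-2\ge0$. Hence $F'\le10nF$ and $G'\le(10n+2)G$. ∎

We call $x$ *admissible for $t$* if $S(x)\ge\frac13S(x_b)$ for some $x_b$ that is balanced for a parameter at most $t$. In that case

$$
S(z)\le36n\,S(x)\quad\text{for every } z \text{ balanced for } t.\tag{6}
$$

Admissibility is preserved when $t$ increases, and does not involve $\nu$.

## 4 Centering

In this section and the next, $t$ and $\nu$ are fixed, $x$ is admissible for $t$, and $\Delta(x)\le3\gamma$. We normalize at $x$.

### The model function

The gradient of $v$ is too expensive to evaluate at every Newton step. We freeze $M$ at its value at $x$, and replace $f$ by

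$$
\psi(z)=f(x)+\varphi(z)-\varphi(x)+\mathbf{Tr}\,M(S(z)^{-1}-I).
$$

This is a strictly convex function with compact level sets. Let $\widehat z$ be its minimizer. We compare $\psi$ with $f$ from both sides, in the spirit of relative smoothness and strong convexity [LFN18].

**Lemma 4** *For every strictly feasible $z$,*

$$
f\big(\tfrac12(x+z)\big)\le\tfrac12\big(f(x)+\psi(z)\big).\tag{7}
$$

*Moreover, with $\eta=1/(2\log(1+36n))$,*

$$
\eta\,\Delta(x)\le\psi(x)-\psi(\widehat z)\le2\Delta(x)\le6\gamma.\tag{8}
$$

**Proof.** Inequality (7) follows from the convexity of $\varphi$, the upper bound in Lemma 1, and $(2/(1+s))^2\le1/s$. Taking $z=\widehat z$ gives the upper bound in (8).

For the lower bound we use

$$
\log(1+u)\le\frac u{1+\eta u}\qquad(-1<u\le36n).\tag{9}
$$

To verify (9), subtract the left side from the right. The difference vanishes at $0$, and its derivative has the sign of $u(1-2\eta-\eta^2u)$. It is therefore enough to check $u=36n$. There $\eta u\ge1$, so the right side is at least $1/(2\eta)=\log(1+u)$.

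Let $\bar x$ minimize $f$, and write $S(\bar x)=I+U$. By (6), $U\le36nI$. Convexity of $\varphi$, inequality (9) and Lemma 1 give

$$
\psi(x+\eta(\bar x-x))-\psi(x)\le\eta\big(\varphi(\bar x)-\varphi(x)-\mathbf{Tr}\,M\log(I+U)\big)\le-\eta\,\Delta(x).\qquad∎
$$

### Derivatives

For a point $z$ and a direction $h$, put

$$
P=S(z)^{-1},\qquad U=P^{1/2}A(h)P^{1/2},\qquad N=P^{1/2}MP^{1/2},\qquad K=D+2N.
$$

With $Q(z)=\nabla^2\psi(z)$, we have

$$
\nabla\psi(z)=tc-A^*(DP+PMP),\qquad \|h\|_z^2:=h^TQ(z)h=\mathbf{Tr}\,KU^2.\tag{10}
$$

The dual norm is denoted $\|\cdot\|_z^*$.

The third derivative along $h$ is $-2\,\mathbf{Tr}\,DU^3-6\,\mathbf{Tr}\,NU^3$. Let $a^2=\mathbf{Tr}\,DU^2$ and $b^2=2\,\mathbf{Tr}\,NU^2$. Since $\|U\|\le a$, the third derivative is at most $2a^3+3ab^2\le2(a^2+b^2)^{3/2}$ in absolute value. Thus $\psi$ is self-concordant. The following standard facts [NN94, §2], [Nes18, §5.1–5.2] apply to $\psi$ and to its perturbations by linear functions.

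- If $r=\|h\|_z<1$, then $z+h$ is strictly feasible, $(1-r)^2Q(z)\le Q(z+h)\le(1-r)^{-2}Q(z)$, and
$$\|\nabla\psi(z+h)-\nabla\psi(z)-Q(z)h\|_z^*\le r^2/(1-r).$$
- Let $\lambda=\|\nabla\psi(z)\|_z^*$ be the Newton decrement. Then $\psi(z)-\inf\psi\ge\kappa(\lambda)$. If $\lambda\le1/4$, then $\psi(z)-\inf\psi\le\lambda^2$, and the minimizer is within $\lambda/(1-\lambda)$ of $z$ in the norm $\|\cdot\|_z$.
- If the function is bounded below, it attains its minimum.

### A path to the minimizer of the model

Let $g=\nabla\psi(x)$. For $0\le s\le1$, define $z(s)$ by $\nabla\psi(z(s))=sg$. This point exists because $\psi(z)-sg^Tz$ is bounded below for $s=0$ and $s=1$, and hence in between. We have $z(1)=x$ and $z(0)=\widehat z$. The speed of the path in the local norm is $p(s)=\|g\|_{z(s)}^*$. The bound on its length below follows Dvurechensky and Nesterov [DN24].

**Lemma 5** *At every point $z(s)$,*

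$$
\mathbf{Tr}\,D\kappa(P-I)+\mathbf{Tr}\,M(P-I)^2\le6\gamma,\qquad \mathbf{Tr}\,N\le4\nu.\tag{11}
$$

*The point $\widehat z$ is balanced for $t$, and $\int_0^1p(s)\,ds=O(\sqrt{\gamma\Lambda})$.*

**Proof.** Since $z'(s)=Q(z(s))^{-1}g$,

$$
g^T(x-z(s))=\int_s^1p^2\ge0,\qquad \int_0^1sp(s)^2ds=\psi(x)-\psi(\widehat z)\le6\gamma.\tag{12}
$$

The first expression in (11) equals $\psi(x)-\psi(z)-\nabla\psi(z)^T(x-z)$, so it is at most $6\gamma$. By the Cauchy–Schwarz inequality, $\mathbf{Tr}\,N=\mathbf{Tr}\,MP\le\nu+\sqrt{6\gamma\nu}\le4\nu$. It follows that (5) holds at $\widehat z$ with $Y=PMP$.

From $\kappa(p(1))\le6\gamma$ we get $p(1)=O(\gamma)$. We have $Q(x)\le(1+2\nu)\nabla^2\varphi(x)$, and (6) gives $Q(\widehat z)\ge(36n)^{-2}\nabla^2\varphi(x)$. Hence $p(0)=O(n^2)$.

Choose $s_0=\Theta(n^{-2})$ with $s_0\le 1$ and $s_0p(0)\le1/4$. For $s\le s_0$, the point $z(s)$ is within $1/3$ of $\widehat z$ in the norm at $\widehat z$, so $p(s)\le\frac32p(0)$. Applying the Cauchy–Schwarz inequality and (12) on $[s_0,1]$, we obtain $\int_0^1p\le1+\sqrt{6\gamma\log(1/s_0)}$. ∎

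### The centering algorithm

> **Centering algorithm**
>
> **given** $x$ admissible for $t$, with $\Delta(x)\le3\gamma$
> **repeat** $\lceil4/\eta\rceil$ times
> 1. Normalize at $x$ and form $\psi$
> 2. Compute $z$ with $\|\nabla\psi(z)\|_z^*\le\beta$, by the method of §5
> 3. $x:=(x+z)/2$

**Lemma 6** *Each pass preserves the two conditions on $x$. On termination, $\Delta(x)\le\gamma$.*

**Proof.** Step 2 gives $S(z)\approx_{O(\beta)}S(\widehat z)$ and $\psi(z)\le\psi(\widehat z)+\beta^2\le\psi(\widehat z)+\eta/2$. The new point $x^+$ satisfies $S(x^+)\ge\frac12S(z)\ge\frac13S(\widehat z)$, so it is admissible by Lemma 5. By (7) and (8),

$$
\Delta(x^+)-\tfrac12\le(1-\eta/2)\big(\Delta(x)-\tfrac12\big).
$$

Thus $\Delta\le3\gamma$ is preserved, and the final value is at most $\frac12+3e^{-2}\gamma\le\gamma$. ∎

## 5 Newton's method

We follow the path $z(s)$ by short Newton steps with approximate derivatives.

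> **Newton method for minimizing $\psi$**
>
> **given** $z:=x$, $s:=1$, $g=\nabla\psi(x)$ (stop if $g=0$)
> **repeat**
> 1. Compute $\bar Q^{-1}\approx_{1/50}Q(z)^{-1}$ and a vector $q$ with $\|q-\nabla\psi(z)\|_z^*\le\beta/10$
> 2. $s:=\max\{0,\ s-\beta(g^T\bar Q^{-1}g)^{-1/2}\}$
> 3. $z:=z-\bar Q^{-1}(q-sg)$
>
> **until** $s=0$

Denote the iterates by $z_k,s_k$.

**Lemma 7** *As long as Step 1 meets its specification, $\|\nabla\psi(z_k)-s_kg\|_{z_k}^*\le\beta$. Each step has local norm at most $3\beta$, and the length of the path between $z(s_k)$ and $z(s_{k+1})$ is at most $2\beta$. The method stops within $T=O(\Lambda^5\sqrt\gamma)$ steps.*

**Proof.** Suppose the first claim holds at step $k$, as it does for $k=0$. All norms below are taken at $z_k$.

For $s\in[s_{k+1},s_k]$ we have $\|\nabla\psi(z_k)-sg\|^*\le2.1\beta$. The step $h$ therefore satisfies $\|h\|\le3\beta$ and

$$
\|\nabla\psi(z_k)-s_{k+1}g+Q(z_k)h\|^*\le\beta/10+2.2\beta(e^{1/50}-1)\le\beta/5.
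$$

The linearization error and the change of norm add $O(\beta^2)$. This proves the first claim at step $k+1$.

For the same values of $s$, we have $\|z(s)-z_k\|\le3\beta$, so $p(s)=(1+O(\beta))\|g\|^*$. The length covered is thus at most $2\beta$, and it is at least $\beta/2$ except in the last step. Lemma 5 now bounds the number of steps. ∎

The next lemma is the reason for introducing the volumetric term. It is proved in Appendix A.

**Lemma 8** *Let $z$ satisfy (11), and let $\dot Q$ be the derivative of $Q$ at $z$ in the direction $h$. Then*

$$
\|Q^{-1/2}\dot QQ^{-1/2}\|_F=O(\sqrt\rho)\,\|h\|_z .
$$

Along the whole path, the relative variation of the Hessian is therefore only $O(\sqrt{\rho\gamma\Lambda})=O(\sqrt{d\Lambda})$ in the Frobenius norm. In Appendix B we use this to carry out all the steps for the price of a few full matrix products.

**Theorem 2** *If $x$ is admissible for $t$ and $\Delta(x)\le3\gamma$, then a point $z$ with $\|\nabla\psi(z)\|_z^*\le\beta$ can be computed in an expected number of $d^{\,w+o(1)}$ operations, including the cost of forming $\psi$.*

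## 6 Path-following algorithm

The algorithm first raises $\nu$ from $1$ to $n$, and then raises $t$.

> **Path-following algorithm**
>
> **given** $t:=t^{(0)}$, $x:=x^\star(t)$, $\nu:=1$
> **repeat**
> 1. $\theta:=\nu^{-1/4}/5$
> 2. **if** $\nu<n$, $\nu:=\min\{n,(1+\theta)\nu\}$; **else** $t:=(1+\theta)t$
> 3. Update $x$ by the centering algorithm
>
> **until** $7n/t\le\epsilon$
> **return** the last point $z$ computed in centering, and the dual point (13)

### Complexity

Initially $x$ is admissible, and $\Delta(x)\le\gamma$ by (4). Lemmas 2 and 6 show that both properties hold after every outer iteration.

Each increase of $\nu$, except the last, raises $\nu^{1/4}$ by at least $1/25$. There are thus $O(n^{1/4})$ increases of $\nu$. They are followed by $O(n^{1/4}\log(2\epsilon^{(0)}/\epsilon))$ increases of $t$. Each outer iteration uses Theorem 2 a total of $O(\Lambda)$ times. This gives the operation count in Theorem 1.

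### The dual point

Let $h$ be the exact Newton step for $\psi$ at the final $z$, and use the notation of (10). Then $\mathbf{Tr}\,KU^2\le\beta^2$. Put

$$
E=U+D^{-1}UNU,\qquad N'=(I-U)N(I-U),
$$

and define

$$
\mathbf{diag}(W,Z)=\frac1tP^{1/2}\big(D(I-E)+N'\big)P^{1/2}.\tag{13}
$$

The middle factor equals $D+N-DU-UN-NU$. The Newton equation is therefore the same as $A^*(\mathbf{diag}(W,Z))=c$.

We have $\mathbf{Tr}\,DE^2\le4\beta^2$ and $N'\ge0$, so $W$ and $Z$ are positive definite. Also $\mathbf{Tr}\,N'\le5\nu$, by (11) at $\widehat z$. If $E_1,E_2$ are the diagonal blocks of $E$, then

$$
-\log\det G(z)W\le-\log\det(I-E_1)\le\mathbf{Tr}\,E_1+\|E_1\|_F^2.
$$

Hence $t$ times the gap (2) is at most

$$
t\|E_1\|_F^2+n+\sqrt n\|E_2\|_F+\mathbf{Tr}\,N'\le7n.
$$

Computing (13) and undoing the normalization take $d^{\,w+o(1)}$ operations. This completes the proof of Theorem 1. ∎

## 7 Preliminary phase

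If no central point is known, we can add scalar constraints that make a known point central. Song and Zhang [SZ26b] also start in this way.

**Corollary 1** *Let (1) be given in the form (3). Suppose that $x=0$ is strictly feasible, and that a number $r>0$ is known such that some optimal point has $\|x\|_\infty\le r$. Put $a=A^*(A_0^{-1})$. For $0<\epsilon\le1$, a strictly feasible $\epsilon$-suboptimal point can be computed with expected cost*

$$
d^{\,w+1/4+o(1)}\log\frac{(2+r\|a\|_\infty)(2+r\|c\|_1)}\epsilon .
$$

**Proof.** Set

$$
\sigma_0=1+4r\|a\|_\infty,\qquad t_0=\frac1{\sigma_0(1+l+4r\|c\|_1)},\qquad b=t_0c-\frac a{1+\sigma_0}.
$$

Then $\|b\|_\infty\le1/(2r)$. Define $u_i^\pm\in[r,2r]$ and $\Gamma$ by

$$
\frac1{u_i^\pm}=\frac1{2r}+\max\{0,\mp b_i\},\qquad t_0\Gamma=\frac{l+n}{1+\sigma_0}+\frac1{\sigma_0}.
$$

Introduce a variable $\sigma\ge0$, replace $S(x)$ by $S(x)+\sigma A_0$, add $\Gamma\sigma$ to the objective, and impose $-u_i^-\le x_i\le u_i^+$. A Cholesky factorization of $A_0$ puts the new problem in the form (3), with size $O(d)$. Its optimal value is at most that of (1).

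If $(x,\sigma)$ is strictly feasible for the new problem, then $x/(1+\sigma)$ is strictly feasible for (1). Its objective value is no larger, because $\Gamma\ge l+2r\|c\|_1$. So it suffices to solve the new problem.

First drop the determinant from the objective, and regard all the blocks as constraints of a semidefinite program. By construction, $(0,\sigma_0)$ is central for $t_0$, which also proves strict dual feasibility. The condition $t\ge1$ is not used when the first block is absent. We can therefore run the algorithm from $t_0$ to $t=1$, shortening the last step as Lemma 2 allows.

Now restore the determinant, and append a constant block $I_l$ to the constraint so that its order is unchanged. At $t=1$ this changes neither $f$ nor the set of balanced points. Both invariants still hold, and the algorithm continues from the current point. There are $O(d^{1/4}\log(d/(t_0\epsilon)))$ outer iterations in all. ∎

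## 8 Conclusion

For maxdet-problems in factored form, we have replaced the factor $\sqrt n$ in the total cost of path-following by $n^{1/4}$, under either the 2025 or the 2026 bounds on matrix multiplication. As in [VBW96], this factor does not depend on $l$ or $m$.

The result is asymptotic. It relies on fast rectangular matrix multiplication, and the factor $d^{o(1)}$ hides large powers of $\log d$. We have not analyzed rounding errors or made numerical experiments.

## A Variation of the Hessian

We prove Lemma 8. Regard $Q$ as the bilinear form

$$
Q(X,X')=\mathbf{Tr}\,(DP+2PMP)XPX'\tag{14}
$$

on the range of $A$. Let $X_1,\dots,X_m$ be a $Q$-orthonormal basis, and put $J_i=P^{1/2}X_iP^{1/2}$. The matrices $K^{1/2}J_i$ are then Frobenius-orthonormal. Note that $K\ge D\ge I$, and that $D$ commutes with all block diagonal matrices. Define

$$
\Sigma_1=\sum_iJ_i^2,\qquad\Sigma_2=\sum_iJ_iKJ_i .
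$$

### Reduction to two matrix inequalities

Differentiating (14) gives

$$
-\dot Q(X_i,X_j)=\mathbf{Tr}\,(KU+UK-DU)J_iJ_j+\mathbf{Tr}\,KJ_iUJ_j .
$$

We bound the four terms by Bessel's inequality for the system $K^{1/2}J_j$. For the first,

$$
\sum_{i,j}(\mathbf{Tr}\,KUJ_iJ_j)^2\le\sum_i\|K^{1/2}UJ_i\|_F^2\le\|\Sigma_1\|\,\|h\|_z^2 .
$$

The second term is the first with $i$ and $j$ exchanged. The third obeys the same bound, because $DK^{-1}D\le K$. For the fourth,

$$
\sum_{i,j}(\mathbf{Tr}\,KJ_iUJ_j)^2\le\sum_i\|K^{1/2}J_iU\|_F^2=\mathbf{Tr}\,\Sigma_2U^2 .
$$

It therefore suffices to prove

$$
\Sigma_1\le O(\rho)I,\qquad\Sigma_2\le O(\rho)K.\tag{15}
$$

Bessel's inequality also gives $\sum_i(a^TJ_ib)^2\le(a^TK^{-1}a)\|b\|^2$ for all vectors $a,b$. Consequently,

$$
0\le Y\le K\quad\Longrightarrow\quad\sum_iJ_iYJ_i\le(\mathbf{Tr}\,K^{-1}Y)I\le(\operatorname{rank}Y)I.\tag{16}
$$

### Exceptional directions

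Let $\Pi$ be the spectral projection of $P$ for the interval $[1/2,2]$, and let $\Pi^\perp=I-\Pi$. By (11),

$$
\operatorname{rank}\Pi^\perp=O(\gamma),\qquad \sum_i\|\Pi^\perp E_i\|_F^2=\frac m\nu\mathbf{Tr}\,M\Pi^\perp\le24\rho .
$$

A similar count of exceptional eigenvalues underlies the epochs of [SZ26b].

By the second bound, the range of $A$ has a subspace $\mathcal V$ of codimension at most $96\rho$ on which $\|\Pi^\perp X\|_F^2\le\frac14\|X\|_F^2$. For $X\in\mathcal V$,

$$
Q(X,X)\ge\|P^{1/2}XP^{1/2}\|_F^2\ge\tfrac14\|\Pi X\Pi\|_F^2\ge\tfrac18\|X\|_F^2 .
$$

Choose the basis so that $X_1,\dots,X_k$ span $\mathcal V$. The matrix that expresses these $k$ elements in the basis $E_i$ has squared norm at most $8$, so $\sum_{i\le k}X_i^2\le8\Sigma$. Since $P^{1/2}\Pi P^{1/2}\le2I$,

$$
\Sigma_0:=\sum_{i\le k}J_i\Pi J_i\le16P^{1/2}\Sigma P^{1/2}\le\frac{8m}\nu K.\tag{17}
$$

### The first inequality

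We have $\mathbf{Tr}\,K\Sigma_0\le\sum_i\mathbf{Tr}\,KJ_i^2=m$. With (17), this gives

$$
\|\Sigma_0\|^2\le\mathbf{Tr}\,\Sigma_0^2\le8m^2/\nu\le8\rho^2.
$$

By (16), $\sum_iJ_i\Pi^\perp J_i\le O(\gamma)I$. Each of the at most $96\rho$ matrices $J_i^2$ with $i>k$ has trace at most one. Since $\gamma\le\rho$, these three bounds give $\Sigma_1\le O(\rho)I$.

### The second inequality

By (11), $N$ has at most $4\gamma$ eigenvalues above $\gamma$. Let $\Pi_0$ be the orthogonal projection onto the vectors $a$ that are orthogonal to the corresponding eigenvectors and satisfy $\Pi^\perp N^{1/2}a=0$. Then $I-\Pi_0$ has rank $O(\gamma)$. Write

$$
K=D+Y_0+Y_1,\qquad Y_0=2N^{1/2}\Pi_0N^{1/2},\qquad Y_1=2N^{1/2}(I-\Pi_0)N^{1/2}.
$$

We bound the contribution of each term to $\Sigma_2$.

- The term $D$ contributes $D^{1/2}\Sigma_1D^{1/2}\le O(\rho)D$.
- The term $Y_1$ contributes at most $O(\gamma)I$, by (16).
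- The matrix $Y_0$ has norm at most $2\gamma$, and its range lies in that of $\Pi$. Hence $Y_0\le2\gamma\Pi$, and (17) gives $\sum_{i\le k}J_iY_0J_i\le2\gamma\Sigma_0\le16\rho K$. The terms with $i>k$ have total trace at most $96\rho$, since $Y_0\le K$.

Each contribution is at most $O(\rho)K$. This proves (15) and Lemma 8. ∎

## B Cost of Newton's method

We prove Theorem 2. Inversion, factorization of semidefinite matrices, and orthonormalization are reduced to matrix multiplication in the standard way.

The function $\omega(k)$ is convex [LR83], so $\omega(k)\le w-(1-k)/2$ for $1/2\le k\le1$. For $r\ge\sqrt d$, a product with dimensions $O(d)$, $O(d)$ and $O(\min\{r,d\})$ therefore costs

$$
\tau(r)=d^{\,w+o(1)}\sqrt{r/d}.\tag{18}
$$

We call a matrix *accessible* if, for every $r\ge\sqrt d$, it and its transpose can be applied to $O(\min\{r,d\})$ vectors at cost (18). Explicit matrices with dimensions $O(d)$ are accessible. So are sums and products of $\Lambda^{O(1)}$ accessible matrices, and in particular $S(z)$, by (3).

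For symmetric $Y,Y'$, the form (3) gives

$$
(\mathbf{Tr}\,YA_iY'A_j)_{i,j}=C^T\big((B^TYB)\circ(B^TY'B)\big)C,\tag{19}
$$

where $\circ$ is the entrywise product. After normalization,

$$
\Sigma=B\big((CH(x)^{-1}C^T)\circ(B^TB)\big)B^T.
$$

Hence $d^{\,w+o(1)}$ operations suffice to form $\psi$, to factor $M=VV^T$ with $V$ square, or to compute an exact Newton step.

### Tracking an inverse

Let $\operatorname{dist}(X,X')=\|\log(X^{-1/2}X'X^{-1/2})\|_F$. This is the Riemannian distance on positive definite matrices for the length element $\|X^{-1/2}\dot XX^{-1/2}\|_F$ [Bha07, Theorem 6.1.6].

For $1\le k\le T$, let $b_k$ be the largest power of $17$ that divides $k$, and put $r_k=\lceil\Lambda^4\rho\rceil b_k^2$. Since $T=O(\Lambda^5\sqrt\gamma)\le d$ and $\rho\gamma=d$,

$$
\sum_{k=1}^T\tau(r_k)\le O(\Lambda T)\,\tau(r_1)=d^{\,w+o(1)}.\tag{20}
$$

The next lemma combines lazy low-rank updating [CLS19, JKL+20], a fixed schedule as in [LV21], and randomized subspace iteration.

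**Lemma 9** *Let $0<\delta\le\Lambda^{-3}$. Let $X_0,\dots,X_T$ be positive definite matrices of order at most $2d$, revealed one at a time, with*

$$
X_k\approx_{\Lambda^{-3}}X_{k-1},\qquad\operatorname{dist}(X_{k-1},X_k)\le\delta\Lambda^2\sqrt\rho .
$$

*Suppose that an accessible $\widetilde X_k\approx_\delta X_k$ is available at time $k$. Then one can maintain explicit matrices $L_k$ with $L_kL_k^T\approx_{O(\Lambda\delta)}X_k^{-1}$. Initialization costs $d^{\,w+o(1)}$. Update $k$ costs $\tau(r_k)$, produces $L_k-L_{k-1}$ in factored form with rank $O(r_k)$, and fails with probability at most $d^{-10}$ given the past.*

**Proof.** Obtain $L_0$ by factoring $\widetilde X_0^{-1}$. At time $k$, put $r=r_k$ and $E=L_{k-1}^T\widetilde X_kL_{k-1}-I$. We first find an orthogonal projection $\Pi$ of rank at most $4r$ such that

$$
\|(I-\Pi)E\|\le(1+\Lambda^{-2})\,\sigma_{2r+1}(E),\tag{21}
$$

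where $\sigma_j$ is the $j$th largest singular value, or zero if $j$ exceeds the order.

If $4r$ is at least the order of $E$, take $\Pi=I$. Otherwise let $\Pi$ project onto the range of $E^j\Omega$, where $j$ is odd and $\Omega$ is a fresh Gaussian matrix with $4r$ columns. By [HMT11, Theorems 9.2 and 10.6],

$$
\|(I-\Pi)E\|^j\le\|(I-\Pi)E^j\|,\qquad\mathbf E\,\|(I-\Pi)E^j\|=O(\sqrt d)\,\sigma_{2r+1}(E)^j.
$$

By Markov's inequality, a suitable $j=O(\Lambda^3)$ gives (21) with the required probability.

Put $E''=(I-\Pi)E(I-\Pi)$ and $E'=E-E''$. The range of $E'$ lies in the span of the ranges of $\Pi$ and $E\Pi$, which has dimension at most $8r$. A Cholesky factorization on this subspace gives a matrix $J$ with $J^T(I+E')J=I$ and $\operatorname{rank}(J-I)\le8r$. Set $L_k=L_{k-1}J$. The cost is $\tau(r)$, and

$$
L_k^T\widetilde X_kL_k=I+J^TE''J.\tag{22}
$$

Let $e_k=\|\log(L_k^TX_kL_k)\|$, so that $e_0\le\delta$. We prove by induction that

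$$
e_k\le e_a+4\delta,\qquad a=k-b_k.\tag{23}
$$

Passing from $k$ to $a$ lowers the sum of the base $17$ digits by one, so (23) implies $e_k=O(\Lambda\delta)$. The induction hypothesis gives $\|E\|=O(\Lambda^{-2})$. Thus $J$ exists, and $\|J\|^2=1+O(\Lambda^{-2})$.

The updates strictly between times $a$ and $k$ have total rank at most

$$
8r(17^{-1}+17^{-2}+\cdots)=r/2.
$$

Also $\operatorname{dist}(X_a,X_k)\le\delta\sqrt r$, so $X_k$ differs by rank at most $r$ from some $X'\approx_\delta X_a$. Therefore $L_{k-1}^TX_kL_{k-1}$ differs by rank at most $2r$ from $L_a^TX'L_a\approx_{e_a+\delta}I$. Allowing for the error in $\widetilde X_k$, we get

$$
\sigma_{2r+1}(E)\le(1+O(\Lambda^{-2}))(e_a+2\delta).
$$

Now (21) and (22) give $e_k\le(1+O(\Lambda^{-2}))(e_a+2\delta)+\delta$. Since $e_a=O(\Lambda\delta)$, this proves (23). ∎

### Tracking the constraint matrices

We now describe Step 1 of the Newton method at $z=z_k$. We assume that no failure has occurred so far, so that Lemma 7 applies. In particular, $z_k$ is within $O(\beta)$ of $z(s_k)$ in the local norm, and $\mathbf{Tr}\,MP\le5\nu$. Put $S=S(z)$, $X=PV$, and

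$$
\Theta=\begin{bmatrix}S&-V\\-V^T&I+V^TPV\end{bmatrix},\qquad
\Phi=\begin{bmatrix}P^{1/2}&X\\0&I\end{bmatrix}.
$$

Then $\Theta^{-1}=\Phi\Phi^T$, and the derivative of $\Theta$ in a direction $h$ satisfies

$$
\Phi^T\dot\Theta\Phi=\begin{bmatrix}U&UP^{1/2}V\\V^TP^{1/2}U&0\end{bmatrix},\qquad
\|\Phi^T\dot\Theta\Phi\|_F^2=\mathbf{Tr}\,(I+2N)U^2\le\|h\|_z^2 .
$$

One Newton step therefore moves $\Theta$ by a distance $O(\beta)$. By (10), it moves $F$ by $O(\beta)$ and $G$ by $O(\beta/\sqrt t)$.

Let $\xi=\beta/\sqrt\rho$. Apply Lemma 9 to $F(z_k)$ with $\delta=\xi/\Lambda$, and to $G(z_k)$ with $\delta=\xi/(\Lambda\sqrt t)$. This gives a block diagonal $L$ with $\|(I-L^TSL)D^{1/2}\|=O(\xi)$. Define

$$
\bar P=LL^T,\qquad E=\sum_{j=1}^{\lceil10\Lambda\rceil}(I-L^TSL)^j,\qquad\widetilde P=L(I+E)L^T,\qquad\widetilde X=\widetilde PV.
$$

These matrices are accessible, and $\|ED^{1/2}\|=O(\xi)$. Summing the tail of the series gives

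$$
\|L^{-1}(P-\widetilde P)L^{-T}D^{1/2}\|\le d^{-10},\qquad\|S^{1/2}(X-\widetilde X)\|\le d^{-9}.\tag{24}
$$

Replacing $P$ by $\widetilde P$ in $\Theta$ changes $\Phi^T\Theta\Phi$ by $\mathbf{diag}(0,V^T(\widetilde P-P)V)$, whose norm is $O(d^{-9})$. So we can apply Lemma 9 to $\Theta$, with $\delta=\xi/\Lambda$. The result is an explicit matrix $Y=\Phi(I+\Xi)\Phi^T$ with $\|\Xi\|=O(\xi)$. Put

$$
\bar X=Y_{12}Y_{22}^{-1}=X+P^{1/2}\Xi_{12}(I+\Xi_{22})^{-1}.
$$

Then

$$
\|S^{1/2}(\bar X-X)\|=O(\xi).\tag{25}
$$

We store $\bar P$, $\bar X$ and the three matrices

$$
K_1=B^TD\bar PB,\qquad K_2=B^T\bar X\bar X^TB,\qquad K_3=B^T\bar PB.
$$

Each is obtained from the tracked factors and from fixed matrices by a bounded number of products, block extractions and inversions. At step $k$ the factors change by rank $O(r_k)$. The product rule and the Woodbury formula therefore update all these matrices, and the intermediate ones, at cost $\tau(r_k)$.

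### The Hessian

The matrix

$$
\widetilde Q=C^T\big((K_1+2K_2)\circ K_3\big)C
$$

is accessible. We have $\bar P\approx_{O(\xi)}P$, and (25) gives

$$
D\bar P+2\bar X\bar X^T\approx_{O(\xi)}DP+2XX^T.
$$

The matrix (19) is monotone in each of its semidefinite arguments $Y,Y'$. By (14) and Lemma 7,

$$
\widetilde Q\approx_{O(\beta)}Q(z_k)\approx_{O(\beta)}Q(z(s_k)).
$$

By Lemmas 5, 7 and 8, consecutive matrices $Q(z(s_k))$ are at distance $O(\beta\sqrt\rho)$, and are within a factor $e^{O(\beta)}$ of each other. Lemma 9 applies to this sequence with $\delta=\Lambda^{-3}$. It yields $\bar Q^{-1}\approx_{O(\Lambda^{-2})}Q(z_k)^{-1}$, as Step 1 requires.

### The gradient

By (10), we must estimate $A^*(DP+XX^T)$. We evaluate the contribution of the explicit approximations exactly, and estimate the remainder from Gaussian samples, as in trace estimation with a control variate [MMMW21].

The vector $A^*(D\bar P+\bar X\bar X^T)$ is $C^T$ times the diagonal of $K_1+K_2$. Since the $A_i$ are symmetric,

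$$
A^*(D\widetilde P+\widetilde X\widetilde X^T)=A^*(D\bar P+\bar X\bar X^T)+A^*(Y_1Y_2^T),
$$

where

$$
Y_1=\big[\,LED^{1/2}\ \ \ \widetilde X-\bar X\,\big],\qquad Y_2=\big[\,LD^{1/2}\ \ \ \widetilde X+\bar X\,\big].
$$

Both matrices are accessible. By (24) and (25),

$$
Y_1Y_1^T\le O(\xi^2)P,\qquad Y_2Y_2^T\le O(1)(DP+2XX^T).
$$

With (14), it follows that

$$
\|Y_2^TA(h)Y_1\|_F=O(\xi)\|h\|_z\quad\text{for all }h.\tag{26}
$$

The same factorization applies to the difference between $(P,X)$ and $(\widetilde P,\widetilde X)$, with $d^{-9}$ in place of $\xi$. Since a trace is at most $O(\sqrt d)$ times the Frobenius norm, that difference changes the gradient by only $O(d^{-8})$ in the norm $\|\cdot\|_z^*$.

Draw a fresh Gaussian matrix $\Omega$ with $r_1$ columns, and set

$$
q=tc-A^*(D\bar P+\bar X\bar X^T)-\frac1{r_1}A^*(Y_1\Omega\Omega^TY_2^T).
$$

The last term is computed from the inner products of corresponding rows of $B^TY_1\Omega$ and $B^TY_2\Omega$. As $r_1=O(\Lambda^4d)$, the cost is $\tau(r_1)$.

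In a $Q(z)$-orthonormal basis, each coordinate of the sampling error is a centered quadratic polynomial in Gaussian variables. By (26), its variance is $O(\xi^2/r_1)$. Since $m\le d\le\rho^2$, the variances sum to

$$
O(m\xi^2/r_1)=O(\beta^2\Lambda^{-4}).
$$

For $j\ge2$, the $L^j$ norm of such a polynomial is at most $j-1$ times its $L^2$ norm [Jan97, Theorem 5.10]. Take $j=10\Lambda$ and apply the inequalities of Minkowski and Markov. With probability at least $1-d^{-10}$, the sampling error has dual norm $O(\beta/\Lambda)$. In that event $\|q-\nabla\psi(z)\|_z^*\le\beta/10$.

### Proof of Theorem 2

Run the Newton method for at most $T$ steps, and abandon the run if a required inverse or factorization does not exist. By (20), a run costs $d^{\,w+o(1)}$ operations whether or not it succeeds.

Each step uses four updates from Lemma 9 and one gradient estimate. With probability at least $1-5Td^{-10}\ge1/2$, none of them fails. Lemma 7 then shows that the final point has Newton decrement at most $\beta$.

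At the end of the run, we test strict feasibility and compute the Newton decrement exactly, at cost $d^{\,w+o(1)}$. If the test fails, we start again from $x$. The accepted point always meets the specification, and the expected number of runs is at most two. ∎
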